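# How Flat Must Level Sets Be for the (1+1) Evolution Strategy?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a power of $\log\log d$, which kinks the (1+1) evolution strategy is guaranteed to overcome in dimension $d$. We consider measurable functions whose level sets are locally Lipschitz graphs of slope at most $a$, and the usual step size learning rate of order $1/d$. The known criterion for global convergence requires $a=O(d^{-1/2})$. We show that the true threshold is $(\log d)^{-1/4+o(1)}$. Below it, premature convergence is impossible, although the success probability at a kink can be as small as $\exp(-d^{1-o(1)})$. Above it, there is a Lipschitz perturbation of a linear function on which the algorithm converges prematurely with full probability, from every initial state. In particular, no fixed target success rate protects against arbitrarily small Lipschitz perturbations in all dimensions. Both results rest on how much Fisher information selection can accumulate in the distribution of the parent.

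## 1 Introduction

An optimization algorithm converges prematurely if it comes to rest at a point from which there is an evident way down. For evolution strategies (ES), the classic cause is a kink in the level sets. Few offspring succeed near a kink, and step size control reacts by shrinking the step size to zero.

We study the (1+1)-ES of Rechenberg (1973), in the form given by Kern et al. (2004), for minimizing a Borel function $f:\mathbb R^d\to\mathbb R$ with $d\ge2$.

> **Algorithm 1: (1+1)-ES** with parameters $c_+>0>c_-$. In state $(m^{(t)},\sigma^{(t)})$:
> 1. Draw $z\sim\mathcal N(0,I)$ and set $x=m^{(t)}+\sigma^{(t)}z$.
> 2. If $f(x)\le f(m^{(t)})$, set $m^{(t+1)}=x$ and $\sigma^{(t+1)}=\sigma^{(t)}e^{c_+}$.
> 3. Otherwise set $m^{(t+1)}=m^{(t)}$ and $\sigma^{(t+1)}=\sigma^{(t)}e^{c_-}$.

We assume throughout that the target success rate $\tau=c_-/(c_--c_+)$ is less than $1/2$. The customary scaling of the learning rate $c_+$ is $\Theta(1/d)$.

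Most guarantees for this algorithm concern smooth problems. Akimoto et al. (2010) exclude regular points of $C^1$ functions as limits. Linear convergence is established, among others, by Auger and Hansen (2013), Akimoto et al. (2018, 2022) and Morinaga et al. (2022). Glasmachers (2022) treats quadratic saddle points, and He (2026) treats smooth non-convex problems. Diouane et al. (2015) cover Lipschitz functions, but add a forcing function to the algorithm.

Our starting point is the global convergence theorem of Glasmachers (2020). It applies to measurable functions that are *$p$-improvable* for some $p>\tau$, which means that, locally uniformly, small steps succeed with probability above $p$. The same threshold governs probabilistic direct search (Gratton et al., 2015). Huang and Zhang (2026) prove non-convergence of that method when the probability of polling a descent direction stays below it. Glasmachers illustrates the condition in the plane, where it restricts the opening angle of kinks.

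In high dimension the condition is very restrictive. On the ridge $x_1+a\|(x_2,\dots,x_d)\|$ it fails once $a$ exceeds a constant times $d^{-1/2}$. Yet the algorithm is rarely close to the kink. Ridges have been analyzed for other step size rules by approximate methods (Beyer and Meyer-Nieberg, 2006; Arnold and MacLeod, 2006), but a single test function says nothing about the worst case. We therefore ask: *how flat must the level sets be to exclude premature convergence, whatever their shape?*

For $c_+=O(1/d)$ our contributions are as follows.

1. We prove global convergence for slopes up to $\kappa(\log d)^{-1/4}$, for a constant $\kappa>0$. The function may be discontinuous, and the result covers all limit points.
2. We construct a function of slope $O\big((\log d)^{-1/4}(\log\log d)^{3/4}\big)$ without stationary points on which the algorithm converges with full probability.

The exponent has an informal explanation. Selection moves the parent sideways by about $a$ step sizes per success. Each dyadic time scale can thereby store an amount $a^2$ of Fisher information in the distribution of the parent, and $\log d$ scales are available. Fisher information $I$ lets a level set shift the success threshold by $a\sqrt I$ standard deviations. The critical case is $a^2\sqrt{\log d}\approx1$.

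We borrow several tools. They are the drift representation of Föllmer (1985; see Lehec, 2013), the transport inequality of Talagrand (1996), and a regularization estimate of Ambrosio et al. (2008). Our summation over dyadic time scales resembles the last-iterate analysis of Shamir and Zhang (2013). The counterexample uses a potential that combines distance and step size, in the spirit of Akimoto et al. (2018), and mirrored mutations, as in Glasmachers (2022).

Section 2 relates success probabilities to Fisher information. Section 3 bounds the waiting time between successes, and Section 4 deduces global convergence. Section 5 contains the counterexample and Section 6 discusses applications. The lemmas are proved in the appendix.

## 2 Success Probabilities on Flat Level Sets

We write $x=(x_1,x_\perp)$ and call $x_1$ the *height* of $x$. Let $\mathcal C_a=\{x: x_1>a\|x_\perp\|\}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

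**Definition 1.** *The function $f$ is $a$-flat on an open set $U$ if, in a suitable orthonormal coordinate system, $f(x)<f(y)$ holds for all $x,y\in U$ with $y-x\in\mathcal C_a$. The critical slope $a^*(d)$ is the supremum of all $a$ such that $(m^{(t)})$ converges with probability zero, for every $f$ that is $a$-flat on $\mathbb R^d$ and every initial state.*

Flatness is invariant under strictly increasing transformations of $f$, and it allows for jumps.

For the rest of this section let $f$ be $a$-flat on $\mathbb R^d$ with $a\le1/10$. The success set $S=\{z:f(m+\sigma z)\le f(m)\}$ satisfies $S-\mathcal C_a\subset S$. Hence
$$\{z_1<-h(z_\perp)\}\subset S\subset\{z_1\le-h(z_\perp)\}$$
for an $a$-Lipschitz function $h$ with $h(0)=0$. For $z\sim\mathcal N(0,I)$ we define the success probability, the speed and the *bulge* of the state $(m,\sigma)$ by
$$p=\Pr(z\in S),\qquad v=-\mathbb E[z_1\mathbf 1_S(z)],\qquad b=\mathbb E[h(z_\perp)].$$
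Let $\Phi$ be the standard normal distribution function, and put $\gamma_t=\mathcal N(0,tI)$.

**Lemma 1.**

1. *We have $p\ge\Phi(-b_+-a)$. If $b\ge0$, then $p\le e^{-b^2/4}$.*
2. *If $b\ge-1$, then $v\ge c(1+b_+)p$ with an absolute constant $c$.*
3. *Every gradient $q$ of $\mathbf 1_S*\gamma_t$ satisfies $\|q_\perp\|\le-aq_1$. In particular $\|\mathbb E[z_\perp\mathbf 1_S(z)]\|\le av$. Moreover $v_0\le v\le1$, where $v_0>0$ depends only on $d$.*

The bulge can be of order $a\sqrt d$ at individual points. The next lemma shows that it cannot be large on the whole support of a well-spread distribution. Let $\mathcal W$ denote the quadratic Wasserstein distance, and let $I(\nu)=\int\|\nabla\log\nu\|^2\,d\nu$ be the Fisher information. All distributions below have finite second moments.

**Lemma 2.** *Let $r\in\mathbb R$, and let $\mu$ be a distribution on $\mathbb R^{d-1}$ such that $b((r,w),1)\ge\beta$ for $\mu$-almost all $w$. If $\nu$ is the convolution of any distribution with some $\gamma_t$, then*
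$$\beta\le2a\Big(1+2\,\mathcal W(\mu,\nu)+\sqrt{I(\nu)}\Big).$$

We use three known facts about distributions on $\mathbb R^n$. First, $I(\mu*\gamma_t)$ is non-increasing in $t$ and at most $n/t$. Second, Talagrand's inequality states that $\mathcal W(\mu,\gamma_t)^2\le2t\,\mathrm{KL}(\mu\,|\,\gamma_t)$. Third,
$$I(\mu*\gamma_t)\le I(\nu)+\frac{4\,\mathcal W(\mu,\nu)^2}{t^2}\qquad\text{for all }\mu,\nu.\tag{1}$$
This is the slope estimate for gradient flows of convex functionals (Ambrosio et al., 2008, Theorems 4.3.2 and 11.2.1; see also Muratori and Savaré, 2020, Theorem 3.5), applied to the entropy at time $t/2$. It is essential that the coefficient of $I(\nu)$ is one, because we will iterate (1).

## 3 Success-based Step Size Control in High Dimension

Let $G_k$ be the number of iterations after success $k-1$, up to and including success $k$. Let $\rho_k$ be the step size used in success $k$. Then
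$$\rho_{k+1}=\rho_k\,e^{c_++(G_{k+1}-1)c_-}.\tag{2}$$
The step size grows if the waiting times average less than $1/\tau$. We first prove a bound of this kind for a Gaussian initial point.

**Theorem 1.** *For every $A>0$ and $\tau<1/2$ there are $\kappa>0$ and $\bar G<1/\tau$ with the following property. Let $c_+\le A/d$, and let $f$ be $a$-flat on $\mathbb R^d$ with $a=\kappa(\log d)^{-1/4}$. Let $\sigma^{(0)}=1$ and $m^{(0)}\sim\mathcal N(m,T_0I)$, where $m$ is arbitrary and $T_0=1/(e^{2c_+}-1)$. Then $\mathbb EG_k\le\bar G$ for all $k\ge1$.*

We always take $\kappa\le1/20$, so that $a\le2\kappa\le1/10$.

For the proof we embed the accepted steps into a continuous path. Introduce fictitious steps $i\le0$ with $G_i=1$ and $\rho_i=e^{(i-1)c_+}$, and put $T_k=\sum_{i\le k}\rho_i^2$. This agrees with (2) and with the value of $T_0$. On $[0,T_0]$ let $X$ be a Brownian motion started in $m$.

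At time $T_{i-1}$, for $i\ge1$, draw $G_i$ from its conditional distribution given the current state of the ES. This fixes $\rho_i$ and $T_i$. On $[T_{i-1},T_i]$ let $X$ be a Brownian motion conditioned on $f(X_{T_i})\le f(X_{T_{i-1}})$. Then $X_{T_i}$ is the parent after success $i$.

We perform a fixed number $k$ of steps and let $X$ continue as a free Brownian motion afterwards. Let $\mathcal F_u$ be generated by the path up to time $u$ and by those $G_i$, $i\le k$, with $T_{i-1}\le u$.

**Lemma 3.** *We have $X_u=m+W_u+\int_0^u\psi_s\,ds$, where $W$ is an $(\mathcal F_u)$-Brownian motion and $\|\psi^\perp\|\le a\|\psi\|$. If $\mathbb EG_i^2\le9$, then $\mathcal E_i=\int_{T_{i-1}}^{T_i}\|\psi_s\|^2ds$ satisfies $\mathbb Ee^{\mathcal E_i/16}\le5$.*

Fix $\eta>0$ with $\Phi(-\eta)>\max\{\tau,0.48\}$. In this section, constants depend only on $A$ and $\eta$. We argue by induction, so fix $k\ge0$ and **assume that $\mathbb EG_i^2\le9$ for all $i\le k$**.

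Fix $g\ge1$ and $\beta\ge\eta$. Let $\sigma=\rho_ke^{c_++(g-1)c_-}$ be the step size that attempt $g$ after success $k$ would use. We want to bound the probability of the event
$$\mathcal B=\{b(X_{T_k},\sigma)>\beta\}.$$

Put $\theta=e^{-4A}/2$, and choose $L$ with $d\le2^L<2d$. Let $T^*$ be $T_k$ rounded down to a multiple of $\theta\sigma^2/d$. For $0\le j\le L$ set
$$t_j=\theta2^j\sigma^2,\qquad u_j=T^*-t_j,\qquad\mathcal E^{(j)}=\sum_{k-2^j<i\le k}\mathcal E_i .$$
By (2) we have $\rho_{k-i}^2\ge2\theta\sigma^2$ for $0\le i<2d$. Hence
$$T_{k-2^j}<u_j<T_k<u_j+2t_j.\tag{3}$$

To make these times deterministic, and to fix the height approximately, we condition on the discrete variable
$$Y=\big(\sigma,\ T^*,\ \lfloor2X^1_{T_k}/(\eta\sigma)\rfloor\big).$$
By monotone convergence we may replace $\mathcal B$ with its intersection with an event on which $Y$ takes finitely many values. We may also assume that $\Pr(\mathcal B)=e^{-\lambda}>0$.

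Let $\mathcal B_y=\mathcal B\cap\{Y=y\}$, considering only events of positive probability. Write $\mathbb E_y$ and $\bar{\mathbb E}$ for expectation given $\mathcal B_y$ and given $\mathcal B$. Jensen's inequality gives $\bar{\mathbb E}\log Z\le\lambda+\log\mathbb EZ$ for $Z>0$. Therefore
$$\bar{\mathbb E}\,\mathcal E^{(j)}\le C2^j(1+\lambda),\qquad\bar{\mathbb E}\log G_i\le C(1+\lambda)\quad(i\le k).\tag{4}$$

Conditioning distorts the Brownian motion after time $u_j=u_j(y)$. We measure the distortion by
$$H_j(y)=-\mathbb E_y\log\Pr(\mathcal B_y\mid\mathcal F_{u_j}).$$
This is the mean relative entropy of the conditioned law given $\mathcal F_{u_j}$, and it is at most $-\log\Pr(\mathcal B_y)$. For every function $\varphi$ of the increments of $W$ after time $u_j$, the entropy inequality gives
$$\mathbb E_y\varphi\le H_j(y)+\log\mathbb Ee^\varphi.\tag{5}$$

**Lemma 4.** *For $0\le j\le L$ we have $\bar{\mathbb E}H_j(Y)\le C(1+\lambda)\min\{2^j,L\}$.*

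**Proof of Theorem 1.** Fix $y$, rescale space and time so that $\sigma=1$, and put $D_j=H_j(y)+a^2\,\mathbb E_y\mathcal E^{(j)}$. Let $\mu_j$ and $\mu$ be the distributions of $X^\perp_{u_j}$ and $X^\perp_{T_k}$ given $\mathcal B_y$.

*Step 1: Fisher information.* Apply Talagrand's inequality conditionally on $\mathcal F_{u_{j+1}}$. It couples $W^\perp_{u_j}-W^\perp_{u_{j+1}}$ with a $\gamma_{t_j}$-distributed vector independent of $\mathcal F_{u_{j+1}}$, at mean squared distance at most $2t_jH_{j+1}(y)$. By (3) and Lemma 3, the squared norm of the integral of $\psi^\perp$ over the same interval is at most $t_ja^2\mathcal E^{(j+1)}$. Thus
$$\mathcal W(\mu_j,\mu_{j+1}*\gamma_{t_j})^2\le4t_jD_{j+1}.$$
Put $J_j=I(\mu_j*\gamma_{t_j/2})$. Inequality (1) gives $J_j\le J_{j+1}+64D_{j+1}/t_j$, and we have $J_L\le2d/t_L\le C$. Hence $\nu=\mu_0*\gamma_{t_0}$ satisfies
$$I(\nu)\le J_0\le C\Big(1+\sum_{j=1}^L2^{-j}D_j\Big).$$

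The same coupling on $[u_0,T^*]$ yields $\mathcal W(\mu,\nu)^2\le C(1+D_0)$. The only additional term is $W^\perp_{T_k}-W^\perp_{T^*}$. To bound it, apply (5) to $\varphi=\frac18\sup_{s\le1/d}\|W_{T^*+s}-W_{T^*}\|^2$, for which Doob's inequality gives $\mathbb Ee^\varphi\le8$.

*Step 2: the bulge.* On $\mathcal B_y$, the height of $X_{T_k}$ lies in a fixed interval $[r,r+\eta/2)$. Lowering the point to height $r$ shrinks its sub-level set, so it reduces the bulge by at most $\eta/2\le\beta/2$. Lemma 2 therefore gives
$$\beta^2\le Ca^2\Big(1+\sum_{j=0}^L2^{-j}D_j\Big).$$
We average over $y$, using (4), Lemma 4 and $a^4L\le3\kappa^4$:
$$\beta^2\le Ca^2(1+\lambda)\big(\log(2L)+a^2L\big)\le C\kappa^2(1+\lambda).$$
Consequently, uniformly in $g$,
$$\Pr\big(b(X_{T_k},\sigma)>\beta\big)\le\exp\big(1-\beta^2/(C\kappa^2)\big)\qquad(\beta\ge\eta).\tag{6}$$

*Step 3: the waiting time.* Let $p_g$ be the success probability of attempt $g$. By (6) and Lemma 1, each $p_g$ stochastically dominates
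$$\underline p=\Phi\Big(-\max\big\{\eta,\kappa\sqrt{C(1+Z)}\big\}-2\kappa\Big),$$
where $Z$ is a standard exponential variable. Hölder's inequality gives
$$\Pr(G_{k+1}>n)=\mathbb E\prod_{g\le n}(1-p_g)\le\mathbb E(1-\underline p)^n.$$
Hence $\mathbb EG_{k+1}\le\mathbb E\underline p^{-1}=:\bar G$ and $\mathbb EG_{k+1}^2\le2\,\mathbb E\underline p^{-2}$. As $\kappa\to0$, these bounds tend to $1/\Phi(-\eta)<1/\tau$ and $2/\Phi(-\eta)^2<9$, by dominated convergence. For small enough $\kappa$, independent of $k$ and $d$, this closes the induction. ∎

## 4 Global Convergence

In this section $c_+\le A/d$ and $a=\kappa(\log d)^{-1/4}$, with $\kappa$ from Theorem 1. The probabilities called $\delta$ may depend on $d$, since we only need them to be positive.

**Theorem 2.** *Let $f$ be $a$-flat on $\mathbb R^d$. From every initial state, with full probability, $(\sigma^{(t)})$ is unbounded and $(m^{(t)})$ does not converge.*

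**Proof.** Consider first the Gaussian start of Theorem 1. By Fatou's lemma and Markov's inequality,
$$\liminf_k\frac1k\sum_{i\le k}G_i<\frac1\tau$$
holds with probability at least $\delta=1-\tau\bar G>0$. Equation (2) gives $\log(\rho_k/\rho_0)=|c_-|\,(k/\tau-\sum_{i=1}^kG_i)$, so the step size is unbounded on this event.

Now take any state $(m,\sigma)$, rescaled so that $\sigma e^{c_+}=1$. Choose a ball around the origin with $\gamma_{T_0}$-measure at least $1-\delta/2$. Translate it downwards from $m$, by a fixed distance, so that it lies in $m-\mathcal C_a$, and call its new center $m'$. Every offspring in this ball is accepted. On the ball, the offspring density is at least $\delta'$ times the density of $\mathcal N(m',T_0I)$, where $\delta'>0$ does not depend on $m$.

Thus the step size is unbounded with probability at least $\delta'\delta/2$ from every state. By Lévy's zero-one law this probability is one. Finally, each iteration has a fixed positive chance of accepting a step of length at least $\sigma^{(t)}$. This excludes convergence, by the conditional Borel–Cantelli lemma. ∎

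**Theorem 3.** *Let $f$ be a Borel function for which $\{f\le f(m^{(0)})\}$ is bounded. With full probability, no limit point of $(m^{(t)})$ has a neighborhood on which $f$ is $a$-flat.*

**Proof.** Consider a point with such a neighborhood. After a change of coordinates and scale, the point is the origin and $f$ is $a$-flat on $U=\{|x_1|+a\|x_\perp\|<20\}$. We may assume that $0<f<1$.

Let $B$ be the open unit ball, and let $U^-=\{x\in U:x_1+a\|x_\perp\|<-2\}$. Every point of $U^-$ is better than every point of $B$. Hence the parent never returns to $B$ once an offspring has been sampled in $U^-$. We show that this happens with probability bounded away from zero from every reachable state with $m\in B$. Then $B$ is visited only finitely often, and a countable cover by such balls proves the theorem.

*Extension.* Write $y\preceq x$ if $x-y\in\mathcal C_a\cup\{0\}$. With $\sup\emptyset=0$, define
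$$\tilde f(x)=\sup\{f(y):y\in U,\ y\preceq x\}+(x_1+a\|x_\perp\|-20)_+-(-x_1+a\|x_\perp\|-20)_+.$$
This function equals $f$ on $U$. Outside $U$ it agrees with a lower semi-continuous function, so it is Borel. All three terms, taken with their signs, are non-decreasing along $\mathcal C_a$. If the last two are constant along a segment with direction in $\mathcal C_a$, then the interior of the segment lies in $U$, and the first term increases strictly. So $\tilde f$ is $a$-flat on $\mathbb R^d$.

*Small step sizes.* Run the ES on $\tilde f$ from $m\in B$ with $\sigma\le\bar\sigma$, where $\bar\sigma\le1$ is chosen below. Decompose its displacement into the sum of the conditionally expected steps and a martingale. Stop when $\sigma^{(t)}>\bar\sigma$ or when the first part has descended by at least $5$. The stopping time is finite by Theorem 2.

By Lemma 1(3), the step sizes used before stopping sum to at most $6/v_0$. The squared lengths of all mutations therefore sum to at most $6d\bar\sigma/v_0$ in expectation. For small $\bar\sigma$, with probability at least $1/2$, all mutations and the martingale have norm at most $1$.

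On this event, Lemma 1(3) shows that all offspring have norm less than $10$, so the run is also a run on $f$. If the descent has reached $5$, then
$$m_1+a\|m_\perp\|\le2(1+a)-5(1-a^2)<-2,$$
and $m\in U^-$. Otherwise $\sigma\in(\bar\sigma,e^{c_+}\bar\sigma]$, and the next offspring lies in $U^-$ with probability bounded away from zero.

*Large step sizes.* The sub-level set is bounded. For $\sigma>\bar\sigma$, the success probability is therefore bounded away from one, and it is $O(\sigma^{-d})$. So consecutive failures reduce $\sigma$ to at most $\bar\sigma$ with probability bounded away from zero. ∎

## 5 Premature Convergence

We now show that the logarithmic loss is real. This result does not require a fixed target success rate.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $N=\min\{d,1/c_+\}\ge C$ and $N^{-1/50}\le\tau<1/2$. Then there is a function $f(x)=x_1+g(x)$, where $g$ is Lipschitz with constant at most*
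$$C(\log N)^{-1/4}(\log\log N)^{3/4},$$
*such that $\mathbb E\sum_t\sigma^{(t)}<\infty$ for every initial state. In particular, $(m^{(t)})$ converges with full probability.*

The construction squeezes blocks of coordinates towards zero, one after the other. The blocks get smaller quickly, so each block is squeezed before the earlier ones have had time to spread out again. Each squeezed block increases the bulge. This strengthens selection, and the next block is squeezed harder. In the end the algorithm stalls.

In this section $k$ is the largest integer such that $Q=k^{6k}$ satisfies $Q^{43}\le N$. For large $N$ we have $k\asymp\log N/\log\log N$ and $\tau\ge1/Q$. With a large absolute constant $M$, set
$$\omega=k^{-1/4}\sqrt{\log k},\quad\varepsilon=M\omega,\quad d_i=Q^{24}k^{-6i},\quad s_i=k^{(i-1)/k},\quad r_i=\frac{d_i}{\omega s_i}.$$
Note that $d_i/k\le r_i\le kd_i$. Constants are absolute, and $k$ is large compared with $M$.

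Choose disjoint blocks $x^{[1]},\dots,x^{[k]}$ of coordinates of $x_\perp$, of dimensions $d_1,\dots,d_k$. Define
$$R_i=\|x^{[i]}\|,\qquad R_0=\Big(\sum_{i=1}^kR_i^2\Big)^{1/2},\qquad d_0=\sum_{i=1}^kd_i,\qquad g_0=\frac1{\sqrt k}\sum_{i=1}^kR_i.$$
Let $y_0=0$ and $y_j=y_{j-1}-k^3d_j$, so that $y_k\ge-Q^{24}$. Block $j$ is squeezed at the heights in $P_j=(y_j,y_{j-1})+Q^{27}(2\mathbb Z+1)$. We put
$$\Gamma_j(x)=\min\big\{(R_j-r_j)_+,\ \operatorname{dist}(x_1,\mathbb R\setminus P_j),\ (Q^{25}-g_0)_+\big\},$$
$$\Gamma(x)=\sup_{\ell\in\mathbb Z,\ 1\le j\le k}2^\ell\,\Gamma_j(2^{-\ell}x),\qquad f(x)=x_1+\varepsilon\big(2g_0(x)+\Gamma(x)\big).$$

The functions $g_0$ and $\Gamma$ are $1$-Lipschitz. Hence $f$ is $4\varepsilon$-flat, and $f-x_1$ has the required Lipschitz constant. Also $f(2x)=2f(x)$. The function $g_0+\Gamma$ is non-decreasing in each $R_i$, so that, almost everywhere as a function of $(x_1,R_1,\dots,R_k)$,
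$$|\partial f/\partial x_1-1|\le\varepsilon,\qquad\varepsilon/\sqrt k\le\partial f/\partial R_i\le3\varepsilon.\tag{7}$$

At each point, at most one term of the supremum is positive. Terms of the same scale are active at disjoint heights. If terms of scales $2^\ell<2^{\ell'}$ were both positive, their first and third entries would force $2^{\ell'-\ell}\le Q^3$. But odd multiples of $2^\ell Q^{27}$ and of $2^{\ell'}Q^{27}$ are then at least $2^{\ell'}Q^{24}$ apart, so the heights are again disjoint.

Let $e^{[i]}$ be the radial unit vector of block $i$ at $m$, chosen arbitrarily in the block if $R_i=0$. Put $\xi_i=\langle e^{[i]},z\rangle$. We call a mutation $z$ *typical* if $|z_1|\le k$, and $|\xi_i|\le k$ and $\|z^{[i]}\|^2\le2d_i$ for $1\le i\le k$. The typical mutations form a convex set of probability $1-O(e^{-ck^2})$. Note that $e^{-ck^2}$ is smaller than any fixed power of $1/Q$.

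We write $\Delta$ for the change in one iteration, so that $\mathbb E\Delta m_1=-\sigma v$. We say that $R_i$ is *contracting* in a state if
$$\mathbb E\Delta R_i\le-\sigma v/k+O(\sigma e^{-ck^2}).$$
Finally, let $\Lambda=Q^{22}$, which is much smaller than every $r_i$.

**Lemma 5.**

1. *In every state, $b\ge-1$, and hence $v\ge cp$.*
2. *For $0\le i\le k$, the radius $R_i$ is contracting if $R_i\ge kd_i\sigma$.*
3. *Let $\sigma\in[1/2,4]$ and $1\le j\le k+1$, and assume $R_i\le2r_i$ for $1\le i<j$. Then $b\ge s_j-2$. If moreover $j\le k$, $g_0\le Q^{25}/2$ and*
$$\Lambda\le R_j-r_j\le\operatorname{dist}(m_1,\mathbb R\setminus P_j)-\Lambda,$$
*then $R_j$ is contracting.*

**Lemma 6.** *Start in a state with $R_0\le Q^{24}\sigma$. With probability $1-O(e^{-ck^2})$, the next $Q^{42}$ mutations are all typical, and at most $Q^{28}$ of them succeed.*

**Proof of Theorem 4.** Consider the potential $V=R_0+\sigma/(k^2c_+)$. A success raises its second term by at most $2\sigma/k^2$. A failure lowers that term by at least $\tau\sigma/(2k^2)$.

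If $R_0>Q^{24}\sigma\ge kd_0\sigma$, we perform one iteration. By Lemma 5,
$$\mathbb E\Delta V\le\sigma\Big(-\frac{cp}k+\frac{2p}{k^2}-\frac{(1-p)\tau}{2k^2}+O(e^{-ck^2})\Big)\le-\frac{\tau\sigma}{4k^2}.$$

If $R_0\le Q^{24}\sigma$, we perform $Q^{42}$ iterations. Since $c_+\le Q^{-43}$, the step size stays in $[\sigma/2,2\sigma]$. On the event of Lemma 6, the successes raise $V$ by $O(Q^{40}\sigma)$, and the failures lower it by at least $(Q^{42}-Q^{28})\tau\sigma/(4k^2)$. The complementary event contributes $O(\sigma e^{-ck^2})$, by the Cauchy–Schwarz inequality. Since $\tau\ge1/Q$, the expected change of $V$ is at most $-Q^{42}\tau\sigma/(5k^2)$.

In both cases $V$ decreases in expectation by at least $\tau/(10k^2)$ times the sum of the step sizes used. As $V\ge0$, we obtain $\mathbb E\sum_t\sigma^{(t)}\le10k^2V^{(0)}/\tau$. The path of the parent thus has finite expected length. ∎

Theorems 2 and 4 together answer our question.

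**Corollary 1.** *For fixed $\tau<1/2$, for $c_+\le A/d$ and for all large $d$,*
$$\kappa\,(\log d)^{-1/4}\le a^*(d)\le C\,(\log d)^{-1/4}(\log\log d)^{3/4}.$$

## 6 Case Studies

We keep $c_+\le A/d$ and $a=\kappa(\log d)^{-1/4}$.

### 6.1 Linear Ridge

Consider $f(x)=x_1+a'\|x_\perp\|$. On the ridge, the success probability is $\mathbb E\,\Phi(-a'\|z_\perp\|)$. The function is therefore $p$-improvable for some $p>\tau$ only if $a'\le(\Phi^{-1}(1-\tau)+o(1))/\sqrt d$. Theorem 2 excludes premature convergence for all $a'\le a$. At $a'=a$, Lemma 1 bounds the success probability on the ridge by $\exp(-cd/\sqrt{\log d})$.

### 6.2 Smooth Functions with a Rugged Perturbation

Let $f=F+g$ have bounded sub-level sets, where $F$ is continuously differentiable and $g$ is Lipschitz with constant $\ell$. Every $w\in\mathcal C_a$ satisfies $\|w\|\le(1+1/a)w_1$. Hence $f$ is $a$-flat near every point with $\|\nabla F\|>(1+1/a)\ell$. By Theorem 3, with full probability all limit points satisfy
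$$\|\nabla F\|\le\ell\,\big(1+\kappa^{-1}(\log d)^{1/4}\big).$$
The improvability criterion gives only $O(\ell\sqrt d)$.

The new factor is optimal up to $(\log\log d)^{3/4}$. To see this, replace the function of Theorem 4 by $\max\{f(x),\|x\|-\varrho\}$. This function has bounded sub-level sets and equals $f$ on the ball of radius $\varrho/4$. For a fixed initial state, all offspring stay in this ball with probability tending to one as $\varrho\to\infty$. The algorithm then converges to a point near which the smooth part is $x_1$ and the perturbation is as small as in Theorem 4.

## 7 Conclusions and Future Work

With the usual learning rate, the (1+1)-ES tolerates far sharper kinks than their success probabilities suggest. What matters is how close selection can bring the parent to a kink. The resulting tolerance decays with the dimension, but only like $(\log d)^{-1/4+o(1)}$.

Our results leave the following points open.

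- The two bounds differ by a factor $(\log\log d)^{3/4}$. The counterexample needs astronomically large dimensions, so it limits what can be proved in general and does not predict behavior in practice.
- The positive results assume $c_+=O(1/d)$. We have not determined the critical slope for faster adaptation.
- The counterexample switches its kinks on and off along the path. We do not know whether convex functions admit a dimension-independent critical slope at this learning rate.

## References

- Y. Akimoto, A. Auger, T. Glasmachers (2018). Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. *GECCO*.
- Y. Akimoto, A. Auger, T. Glasmachers, D. Morinaga (2022). Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM J. Optim.* 32.
- Y. Akimoto, Y. Nagata, I. Ono, S. Kobayashi (2010). Theoretical analysis of evolutionary computation on continuously differentiable functions. *GECCO*.
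- L. Ambrosio, N. Gigli, G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- D. V. Arnold, A. MacLeod (2006). Step length adaptation on ridge functions. Technical Report CS-2006-08, Dalhousie University.
- A. Auger, N. Hansen (2013). Linear convergence on positively homogeneous functions of a comparison based step-size adaptive randomized search. arXiv:1310.8397.
- H.-G. Beyer, S. Meyer-Nieberg (2006). Self-adaptation on the ridge function class: first results for the sharp ridge. *PPSN IX*.
- Y. Diouane, S. Gratton, L. N. Vicente (2015). Globally convergent evolution strategies. *Math. Program.* 152.
- H. Föllmer (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.
- T. Glasmachers (2020). Global convergence of the (1+1) evolution strategy. *Evol. Comput.* 28. arXiv:1706.02887.
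- T. Glasmachers (2022). The (1+1)-ES reliably overcomes saddle points. arXiv:2112.00888.
- S. Gratton, C. W. Royer, L. N. Vicente, Z. Zhang (2015). Direct search based on probabilistic descent. *SIAM J. Optim.* 25.
- X. He (2026). On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510.
- C. Huang, Z. Zhang (2026). Non-convergence analysis of probabilistic direct search. arXiv:2606.01320.
- S. Kern et al. (2004). Learning probability distributions in continuous evolutionary algorithms: a comparative review. *Natural Computing* 3.
- J. Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto (2022). Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467.
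- M. Muratori, G. Savaré (2020). Gradient flows and evolution variational inequalities in metric spaces. I. *J. Funct. Anal.* 278.
- I. Rechenberg (1973). *Evolutionsstrategie*. Frommann-Holzboog.
- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization. *ICML*.
- M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

## Appendix

**Proof of Lemma 1.** With $\phi=\Phi'$ we have $p=\mathbb E\,\Phi(-h)$ and $v=\mathbb E\,\phi(h)$. The Gaussian Poincaré inequality gives $\mathbb E|h-b|\le a$.

1. The function $\Phi(-\cdot)$ is convex on $[0,\infty)$, so $p\ge\Phi(-\mathbb Eh_+)\ge\Phi(-b_+-a)$. The upper bound is Gaussian concentration for the $\sqrt2$-Lipschitz function $z_1+h(z_\perp)$, whose mean is $b$.

2. Let $s=b_+/2-2$. By concentration and part 1,
$$\Pr(h<s)\le e^{-(1+b_+/2)^2/(2a^2)}\le p/2.$$
The ratio $\phi(s)/\Phi(-s)$ is positive, increasing and at least $s$. Hence $v\ge\frac{\phi(s)}{\Phi(-s)}\cdot\frac p2\ge c(1+b_+)p$.

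3. The convolution is non-increasing along $\mathcal C_a$, which gives the claim on $q$. Its gradient at the origin for $t=1$ is $\mathbb E[z\mathbf 1_S(z)]$. Finally, $|h(z_\perp)|\le\|z_\perp\|$ gives $v\ge\mathbb E\,\phi(\|z_\perp\|)$. ∎

**Proof of Lemma 2.** Let $V$ be the stationary reversible diffusion $dV=dW+\frac12\nabla\log\nu(V)\,ds$. It does not explode, because $\nu$ is a smooth positive probability density. The pair $(V_0,V_1)$ is exchangeable, and $\xi=W_1$ is standard normal and independent of $V_0$. Moreover $\mathbb E\|V_1-V_0-\xi\|^2\le I(\nu)/4$.

Apply the kernel of an optimal coupling from $\nu$ to $\mu$ independently to $V_0$ and $V_1$. We obtain an exchangeable pair $(w,w')$ with marginals $\mu$ and
$$w'=w+\xi+\zeta,\qquad\mathbb E\|\zeta\|\le2\,\mathcal W(\mu,\nu)+\sqrt{I(\nu)},$$
where $\xi$ is independent of $w$.

By exchangeability, $f(r,w')\le f(r,w)$ holds with probability at least $1/2$. Let $h$ and $b$ belong to the state $((r,w),1)$. On this event $h(\xi+\zeta)\le0$, and hence
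$$\beta\le b\le|b-h(\xi)|+a\|\zeta\|.$$
Taking expectations gives $\beta/2\le a+a\,\mathbb E\|\zeta\|$. ∎

**Proof of Lemma 3.** The drift vanishes outside $[T_0,T_k]$. During step $i\ge1$, Doob's transform gives $\psi_u=\nabla\log(\mathbf 1_{S'}*\gamma_{T_i-u})(X_u)$, where $S'=\{f\le f(X_{T_{i-1}})\}$. Lemma 1(3) yields $\|\psi^\perp\|\le a\|\psi\|$.

Let $p$ be the success probability of the accepted attempt. Itô's formula gives
$$\log(1/p)=\int\langle\psi,dW\rangle+\mathcal E_i/2.$$
The variable $\exp(-\frac12\int\langle\psi,dW\rangle-\mathcal E_i/8)$ has conditional mean at most one. Therefore $\mathbb E[e^{\mathcal E_i/8}\mid\mathcal F_{T_{i-1}}]\le p^{-1/2}$.

Given the state after success $i-1$, the probability of $G_i=g$ is at most the success probability $p_g$ of attempt $g$. Thus
$$\mathbb E[e^{\mathcal E_i/8}G_i^{-2}]\le\mathbb E\sum_gp_g^{1/2}g^{-2}<2.$$
The Cauchy–Schwarz inequality gives $\mathbb Ee^{\mathcal E_i/16}\le\sqrt{18}$. ∎

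**Proof of Lemma 4.** Write $\bar H=\bar{\mathbb E}H_j(Y)$, which is finite. We bound it by the length of a code for $Y$. Suppose that the weights $Z_y\ge0$ are $\mathcal F_{u_j(y)}$-measurable and satisfy $\sum_yZ_y\le1$. Then
$$\sum_y\mathbb E\Big[\frac{\mathbf 1_{\mathcal B_y}Z_y}{\Pr(\mathcal B_y\mid\mathcal F_{u_j(y)})}\Big]\le1,$$
and Jensen's inequality gives $\bar H\le\lambda+\bar{\mathbb E}\log(1/Z_Y)$.

For $y=(s,T,n)$ and $u=u_j(y)$ we choose
$$Z_y=2^{-j}\sum_{k-2^j<i\le k}\frac{\mathbf 1\{T_{i-1}\le u\}\;\pi_i(s,T)}{3\,\big(1+|n-\lfloor2X^1_u/(\eta s)\rfloor|\big)^2}.$$
Here $\pi_i$ is a sub-probability weight on pairs $(s,T)$ that depends only on $(\rho_i,T_i)$. These two values are known at time $T_{i-1}$, so $Z_y$ is measurable as required. Summing first over $n$ and then over $(s,T)$ shows that $\sum_yZ_y\le1$.

For $y=Y$ we keep only the term of the step $i$ with $T_{i-1}\le u_j<T_i$. This term is present by (3). We use two choices of $\pi_i$.

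- The values $\rho_i$, $T_i$ and $G_{i+1},\dots,G_k$ determine $(\sigma,T^*)$. Give the sequence of waiting times the weight $\prod_l(2G_l^2)^{-1}$, and push it forward. By (4),
$$\bar{\mathbb E}\log\big(1/\pi_i(\sigma,T^*)\big)\le C2^j(1+\lambda).$$
- The values $\rho_i$ and $\Sigma=1+G_{i+1}+\dots+G_k$ determine $\sigma$. Given also $T_i$, (3) leaves at most $2^{j+1}d+1$ possibilities for $T^*$. Use the weight $(2\Sigma^2)^{-1}(2^{j+1}d+1)^{-1}$. We have $\Sigma\le1+\sum_{k-2^j<l\le k}G_l$, and this bound has mean at most $1+3\cdot2^j$. Hence
$$\bar{\mathbb E}\log\big(1/\pi_i(\sigma,T^*)\big)\le C(L+\lambda).$$

It remains to bound the denominator. Apply (5) to a small multiple of $t_j^{-1}\sup_{s\le2t_j}|W^1_{u_j+s}-W^1_{u_j}|^2$. Together with (3), this gives
$$\mathbb E_y|X^1_{T_k}-X^1_{u_j}|^2\le Ct_j\big(1+H_j(y)+\mathbb E_y\mathcal E^{(j)}\big).$$
By (4) and Jensen's inequality, the logarithm of the denominator has $\bar{\mathbb E}$-mean at most $C(1+j+\lambda)+\log(1+\bar H)$. Taking the better of the two choices, we arrive at
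$$\bar H\le C(1+\lambda)\min\{2^j,L\}+\log(1+\bar H),$$
which implies the claim. ∎

**Proof of Lemma 5.** *The bulge.* We use only the Lipschitz and monotonicity properties here, so we may take $\sigma=1$. Let $R_i'=\|m^{[i]}+z^{[i]}\|$ and $g=2g_0+\Gamma$. The defining equation $f(m+(-h,z_\perp))=f(m)$ gives
$$h+\varepsilon|h|\ge\varepsilon\,\big[g(m_1,R')-g(m_1,R)\big].$$
Split $g$ into $g_0$ and $g_0+\Gamma$. The second part is non-decreasing in the radii, also when its formula is extended to negative radii. Since $R_i'\ge R_i+\xi_i$, it changes by at least $-2|\sum_i\xi_i|/\sqrt k-\max_i|\xi_i|$. This has mean $-O(\sqrt{\log k})=-o(1/\varepsilon)$.

For the first part, write $R_i'^2=(R_i+\xi_i)^2+\chi^2$, where $\chi^2$ has $d_i-1$ degrees of freedom. Then
$$\mathbb ER_i'-R_i\ge\mathbb E\frac{\chi^2}{R_i'+|R_i+\xi_i|}\ge\frac{c\,d_i}{R_i+\sqrt{d_i}}.$$
Using $\mathbb E|h|\le|b|+4\varepsilon$, we obtain for general $\sigma$
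$$b\ge\frac{c\,\varepsilon}{\sqrt k}\sum_{i=1}^k\frac{d_i}{R_i/\sigma+\sqrt{d_i}}-1.$$
With Lemma 1(2), this proves part 1. Under the assumptions of part 3 it gives
$$b\ge cM\,\frac{\log k}k\sum_{i<j}s_i-1\ge s_j-2$$
for large $M$, because $s_{i+1}-s_i\le2s_i(\log k)/k$. In particular $v\ge cs_jp$.

*The drift.* Let $e$ be the gradient of $R_i$ at $m$, for some $0\le i\le k$. Suppose that $\partial_ef\ge2\alpha$ almost everywhere on the set of typical offspring. By (7), $f$ is non-decreasing on this convex set in the direction $w=e-\alpha(1,0,\dots,0)$.

Let $z^*$ be the mirror image of $z$ in the hyperplane $w^\perp$. If $z$ and $z^*$ are both typical, then $\langle w,z\rangle(\mathbf 1_S(z)-\mathbf 1_S(z^*))\le0$. Since $z^*$ is also standard normal,
$$\mathbb E[\langle e,z\rangle\mathbf 1_S(z)]\le-\alpha v+O(e^{-ck^2}).$$
A typical success changes $R_i$ by at most $\sigma\langle e,z\rangle+\sigma^2d_i/R_i$. Hence
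$$\mathbb E\Delta R_i\le\sigma\big(-\alpha v+\sigma d_ip/R_i+O(e^{-ck^2})\big).\tag{8}$$

At a typical offspring $x$, the derivative of $\|x^{[l]}\|$ in the direction $m^{[l]}$ is at least $R_l-2\sigma\sqrt{2d_l}$. In part 2, this bound and (7) allow $\alpha=\varepsilon/(4\sqrt k)$, which is much larger than $1/k$. The second term in (8) is at most $p/k\le Cv/k$. This proves part 2.

In part 3, every typical offspring satisfies $\Gamma=\Gamma_j=R_j-r_j>0$. Thus $\partial f/\partial R_j\ge\varepsilon$, and we may take $\alpha=\varepsilon/4$. The second term in (8) is at most $4\omega s_jp\le C\varepsilon v/M$. For large $M$ this proves part 3. ∎

**Proof of Lemma 6.** Since $f(2x)=2f(x)$, we may assume that initially $\sigma\in[1,2)$. Then $\sigma\in[1/2,4]$ during all $Q^{42}$ iterations. We only consider times in this range.

*The good event.* Consider the success indicator, $\Delta m_1$, and $\Delta R_i\cdot\mathbf 1\{R_i\ge r_i\}$ for $1\le i\le k$. For typical mutations, these quantities are bounded by $5k$ in absolute value. With probability $1-O(e^{-ck^2})$ the following statements hold.

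- All mutations are typical.
- No success occurs in a state with $b\ge k-2$, by Lemma 1(1).
- Over every time interval, the sum of each of the quantities above is within $k^3Q^{21}$ of the sum of its conditional means. This is Azuma's inequality, applied after discarding atypical mutations.

We work on this event. Note that $k^3Q^{21}$ is much smaller than $\Lambda$, and that one step changes $R_i$ by less than $Q^{13}$. Let $\delta$ denote the net descent of the height during a given period. We have two consequences.

**(a)** Always $\delta\ge-\Lambda$, and the period contains at most $C(\delta+2\Lambda)$ successes. This follows from $v\ge cp$.

**(b)** Let $\vartheta\ge r_i$, and suppose that during the period $R_i$ is contracting whenever $R_i\ge\vartheta$. Then at its end
$$R_i\le\max\{\vartheta,\ R_i^{\rm start}-\delta/k\}+\Lambda.$$
Indeed, after the last time at which $R_i<\vartheta$, or from the start if there is none, $R_i-m_1/k$ has no positive drift, up to negligible terms.

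*Preparation.* Apply (b) from the start with $\vartheta=4kd_i$, using Lemma 5(2). It shows that $R_i\le3Q^{24}$, and so $g_0\le Q^{25}/2$, at all times. Choose an odd multiple of $Q^{27}$ that lies between $Q^{27}$ and $3Q^{27}$ below the initial height, and measure heights from there. At non-positive heights, (b) gives $R_i\le5kd_i$ for $1\le i\le k$.

*The cascade.* Let $t_j$ be the first time at which the height is at most $y_j+5\Lambda$. We show by induction on $j$ that $R_j\le2r_j$ from time $t_j$ up to and including time $t_k$.

Consider the period from the first time below the midpoint of $(y_j,y_{j-1})$ until $t_j$, and let $\delta$ be the descent since its beginning. During this period $R_i\le2r_i$ for $1\le i<j$, by the induction hypothesis. We claim that throughout the period
$$R_j-r_j\le\max\{\Lambda,\ 5kd_j-\delta/k\}+\Lambda.\tag{9}$$
This holds at the beginning. As long as it holds, and before $t_j$, the upper bound on $R_j$ required in Lemma 5(3) is satisfied:

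- If $\delta\le5k^2d_j$, the height is at distance at least $k^3d_j/3$ from both ends of the interval.
- If $\delta>5k^2d_j$, then $R_j-r_j\le2\Lambda$, while the distance is at least $5\Lambda$.

So $R_j$ is contracting whenever $R_j\ge r_j+\Lambda$, and (b) extends (9) by one more iteration. At time $t_j$ we obtain $R_j\le r_j+2\Lambda$.

For $j<k$, the height descends by at most $2k^3d_{j+1}$ between $t_j$ and $t_k$. By (a) there are at most $Ck^3d_{j+1}$ successes in this time. Each of them either ends below $r_j+\Lambda$ or raises $R_j$ by at most $5k$. Hence
$$R_j\le r_j+2\Lambda+Ck^{-2}d_j\le2r_j,$$
which completes the induction.

*The stall.* If time $t_k$ is reached, Lemma 5(3) gives $b\ge s_{k+1}-2=k-2$ for every $\sigma\in[1/2,4]$. No further success occurs. Whether or not $t_k$ is reached, the total descent is therefore at most $4Q^{27}$. By (a) there are at most $Q^{28}$ successes. ∎
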